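\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.8in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{The Optimal Left Degree of Capacity-Achieving Codes\\ for Compressive Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how sparse a measurement matrix for compressive phase retrieval can be. The task is to recover a vector $x\in\CC^n$ with $K\le n/2$ non-zero components, up to a global phase, from $y=|Ax|$. Known bounded-degree sparse-graph codes for this task miss a constant fraction $p$ of the components. We prove that this error floor cannot be removed, whatever the matrix entries, the number of measurements and the decoder. For all $1/K\le p\le 1$, the least number of non-zero entries per column that permits error floor $p$ is $2\log^*(1/p)\pm\cO(1)$, where $\log^*$ is the iterated logarithm. In particular, exact recovery has a threshold at column weight $2\log^*K\pm\cO(1)$. For linear measurements a constant column weight is enough, so this is a cost of losing the phase.

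The code that attains the threshold is also asymptotically optimal in measurements and order-optimal in time. For every fixed $\epsilon>0$, it recovers any given signal exactly, with high probability, from $(2+\epsilon)K$ non-adaptive measurements in $\cO(K)$ operations. It needs no prior knowledge of the support or the values. Operating within $\epsilon$ of capacity adds $\cO(\log(1/\epsilon))$ to the column weight, and we prove that a term of this order is necessary as well.
\end{abstract}

\section{Introduction}

In compressive phase retrieval, one designs a matrix $A\in\CC^{m\times n}$, observes the component-wise magnitudes $y=|Ax|$ of the measurements of a $K$-sparse signal $x\in\CC^n$, and reconstructs $x$ up to a global phase. The model describes detectors that record intensity only, as in optics and crystallography. A successful approach is to take $A$ to be the weighted adjacency matrix of a sparse bipartite graph, with signal components on the left and measurements on the right. The basic complexity parameter of such a code is its \emph{left degree}, the number of non-zero entries in a column.

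For linear measurements, a constant left degree gives exact recovery with high probability from $\cO(K)$ measurements in $\cO(K)$ time \cite{SHOFA,LYPPR}. For magnitude measurements, the known results fall into two groups. The schemes of Jaganathan \emph{et al.} \cite{JOH}, Cai \emph{et al.} \cite{SUPER}, and Li and Nakos \cite{LN} recover $x$ exactly, but their left degree is at least of order $\log K$. The last two use $\cO(K)$ measurements and $\cO(K\log K)$ time. The PhaseCode algorithm of Pedarsani, Lee and Ramchandran \cite{PLR} has bounded degree, $\cO(K)$ time and only $(4+\epsilon)K$ measurements, but it leaves a fraction $p>0$ of the components unrecovered. Its average degree is of order $1/\epsilon+\log(1/p)$. To get started it needs an adaptive stage, partial knowledge of the support, or a random support \cite{PLR,PYLR}. The same paper \cite{PLR} obtains exact recovery from $(6+\epsilon)K$ measurements by giving up the sparse matrix: one reference form, assumed non-zero, appears in most of the rows.

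Two different limits govern the number of measurements. If one matrix must work for all signals simultaneously, then $4K-o(K)$ measurements are necessary \cite{HMW} and $4K-2$ are sufficient \cite{AT,WX}. This is the benchmark used in \cite{PLR}. No sparse graph can give such a guarantee.\footnote{If column $j$ has fewer than $K-1$ non-zero entries, some $x'\neq0$ supported on $K-1$ other columns is annihilated by all rows that meet column $j$. Then $x'+e_j$ and $x'-e_j$ have the same measurements.} Sparse-graph codes instead work for each fixed signal with high probability. For this guarantee, counting dimensions gives a lower bound of only about $2K$, and $2K$ is the exact threshold for almost-everywhere uniqueness when the support is known \cite{BCE,KE,Xu}.

This leaves open whether the error floor of PhaseCode comes from its ensemble and decoder or from the problem itself. More generally, one would like to know the trade-off between left degree, error floor and gap to capacity. For channel codes, the corresponding question is the subject of density bounds such as those of Sason and Urbanke \cite{SU}. We know of no earlier bound of this kind for phase retrieval.

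\subsection{Main Contribution}

We determine this trade-off. For $1/K\le p\le\epsilon$ and small $\epsilon$, the least left degree of a scheme with $(2+\epsilon)K$ measurements and error floor $p$ is
\begin{equation}\label{eq:law}
2\log^*(1/p)+\Theta(\log(1/\epsilon)).
\end{equation}
With no limit on the number of measurements it is $2\log^*(1/p)\pm\cO(1)$. In other words, the best error floor at degree $d$ is the reciprocal of a tower of twos of height $d/2\pm\cO(1)$. It is positive for every fixed $d$, and far smaller than the exponential in $d$ achieved in \cite{PLR}.

Our first contribution is a code that attains \eqref{eq:law} with linear decoding time. At left degree $2\log^*K+\cO(\log(1/\epsilon))$ it has no error floor and needs no assumption to start. It therefore removes both caveats stated in \cite{PLR}, while using half as many measurements. Our second contribution is the matching converse, which holds for all matrices and all decoders.

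The reason for \eqref{eq:law} is as follows. A row that meets only one non-zero component says nothing about its phase. Rows that typically meet $T$ non-zero components leave a fraction of about $e^{-T}$ of the components in this situation. Each of those needs a further equation from a denser row, and a sparse matrix has only $\cO(K/T')$ rows of density $T'$. So the next density can be at most exponential in $T$, and there must be $\log^*$ many scales. At each scale a column needs two entries, since two components with free phases may otherwise share a single equation.

Several ingredients have earlier sources. The ball-coloring viewpoint is from \cite{PLR}. Constant-size bins with a random check row appear in \cite{SUPER,PLR}, and \cite{SUPER} uses stages of geometrically increasing density. Solving small buckets and then aligning their phases is done in \cite{LN}, and polarization along an expander is from \cite{ABFM}. Weights of widely different sizes are used to make one term dominate in \cite{LZ}. Lemma~\ref{lem:inner} adapts the dimension counts of \cite{BCE,KE} to a sparse pattern. Summing edge counts over disjoint ranges of degrees is a known method in lower bounds for superconcentrators \cite{DDPW}.

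\section{Problem definition}

Let $x\in\CC^n$ have support $S$ with $|S|=K$. As in \cite{PLR}, the elements of $S$ are called \emph{balls}. A row \emph{contains} a column, or a ball, if its entry there is non-zero. A \emph{scheme} consists of a random matrix $A\in\CC^{m\times n}$, drawn independently of $x$, and a measurable decoder that knows the random choices and maps $y=|Ax|$ to an estimate $\hat x$. The number of missed balls is
\[
N=\min_{\theta}\#\{j\in S:\hat x_j\ne e^{\bi\theta}x_j\}.
\]
We assess a scheme by $m$ and by the following quantities.
\begin{itemize}
\item It has \emph{error floor} at most $p$ if $\EE N\le pK$ for every $x$ with exactly $K$ non-zero components.
\item It has \emph{maximum left degree} at most $d$ if every column of $A$ always has at most $d$ non-zero entries. It has \emph{average left degree} at most $d$ if $A$ always has at most $dn$ non-zero entries.
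\item Its \emph{decoding time} counts exact arithmetic operations, comparisons, square roots, roundings to an integer in $\{1,\dots,n\}$, and look-ups in the tables that describe the code.
\end{itemize}
We write $\log$ for the binary logarithm, and $\log^*z$ for the number of times $\log$ must be applied to $z$ to reach a value at most $1$. Implied constants are absolute unless they carry a subscript.

\begin{theorem}[Achievability]\label{thm:ach}
There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$, $n\ge K\ge K_0(\epsilon)$ and $1/K\le p\le1$. Then some scheme has at most $(2+\epsilon)K$ measurements, error floor at most $p$, and maximum left degree at most
\[
2\log^*(1/p)+C\log(1/\epsilon).
\]
Its expected decoding time and its working memory are $\cO_\epsilon(K)$. For $p=1/K$ and every $x$ with exactly $K$ non-zero components, it outputs $x$ up to a global phase with probability $1-\cO(K^{-2})$.
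\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
There are absolute constants $c,C>0$ such that the following hold for $n\ge2K$ and $1/K\le p\le1$.
\begin{enumerate}
\item[(a)] Every scheme with error floor at most $p$ has average left degree at least $2\log^*(1/p)-C$.
\item[(b)] If in addition $m\le(2+\epsilon)K$ with $p\le\epsilon\le1$, the average left degree is at least
\[
2\log^*(1/p)+c\log(1/\epsilon)-C.
\]
\item[(c)] If the maximum left degree is at most $2\log^*K-C$, then some $x$ with exactly $K$ non-zero components is recovered up to a global phase with probability at most $\exp(-K^{1/3})$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) place no restriction on $m$. The hard signals have a uniformly random support and independent Gaussian values. Lemma~\ref{lem:dim} below also shows that error floor $p$ requires $m\ge2(1-p)K-2$. Thus the constant $2$ in the number of measurements is the capacity for this guarantee.

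\section{Ball coloring based on a tower of sparse graphs}\label{sec:ach}

In this section we prove Theorem~\ref{thm:ach}. The signal is fixed and $K$ is large in terms of $\epsilon$. A ball is \emph{located} when the decoder knows its index and magnitude. It is \emph{colored} when the decoder also knows its value, in a phase frame common to all colored balls. All tests below commute with a rotation of this frame, so we may take it to be the frame of $x$.

We use two elementary tools. The first is polarization: $|u|$, $|v|$, $|u+v|$ and $|u+\bi v|$ determine $\bar uv$. The second verifies a guess. Throughout, Gaussian weights are independent standard complex Gaussians.

\begin{lemma}\label{lem:check}
Let $u,v\in\CC^k$, and let $g$ be a vector of Gaussian weights independent of $u$ and $v$. Almost surely, $|g^Tu|=|g^Tv|$ only if $u=e^{\bi\theta}v$ for some $\theta$.
\end{lemma}

\begin{proof}
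The polynomial $|g^Tu|^2-|g^Tv|^2$ in the real and imaginary parts of $g$ vanishes identically only if $uu^*=vv^*$.
\end{proof}

A \emph{check row} for a set of columns is a row with fresh Gaussian weights on that set. The hash functions and the sets of located and colored balls have finitely many possible values. Hence the almost sure statements below hold for all these values at once, and may be applied at every step of the decoder.

The coloring is started by the following result, proved in Subsection~\ref{sec:init}.

\begin{proposition}\label{prop:init}
For every sufficiently small $\eta>0$ and $K\ge K_0(\eta)$, there is a random matrix with at most $(2+3\eta)K$ rows and maximum left degree $\cO(\log(1/\eta))$, together with a decoder that runs in time $\cO_\eta(K)$. Almost surely the decoder makes no false coloring. With probability at least $1-K^{-2}$ it leaves $\cO(\eta K)$ balls uncolored.
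\end{proposition}

Put $M=\lfloor\epsilon K/40\rfloor$ and $B_0=36^{30}$. We take $\eta$ to be a small absolute constant times $\epsilon$. Then this stage uses at most $(2+\epsilon/2)K$ rows, and with probability at least $1-K^{-2}$ the set $U_0$ of uncolored balls satisfies
\begin{equation}\label{eq:U0}
|U_0|\le M/(16B_0).
\end{equation}

\subsection{Bins, pools and the coloring rule}

Take four tables of $M$ sites each. Every column is sent to one uniformly random site in each table, independently. The sites of tables 1 and 2 are called \emph{bins}, and those of tables 3 and 4 are called \emph{cells}.

A bin carries eight measurements. With Gaussian weights $g_j$ on its columns, let $z_i=\sum_j j^ig_jx_j$ for $i=0,1,2$. We measure $|z_0|$, the six numbers $|z_i|$, $|z_0+z_i|$, $|z_0+\bi z_i|$ for $i=1,2$, and a check row. The decoder keeps running sums of the contributions of the colored balls to these linear forms.

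\begin{lemma}[Bin test]\label{lem:bin}
There is a constant-time test that, almost surely, succeeds if and only if the bin contains exactly one uncolored ball. It then locates that ball. If the bin also contains a colored ball, it finds the value as well.
\end{lemma}

\begin{proof}
In a non-empty bin $z_0\neq0$ almost surely, so polarization gives $\hat z=e^{\bi\theta}(z_0,z_1,z_2)$ with $\theta$ unknown. Let $r\in\CC^3$ be the contribution of the colored balls. If there are none, the only candidate is the index $j=\hat z_1/\hat z_0$ with value $\hat z_0/g_j$.

Suppose there are colored balls and exactly one uncolored ball $j$. For $\lambda=e^{-\bi\theta}$, the vector $v=\lambda\hat z-r$ equals $g_jx_j(1,j,j^2)$, and so is a zero of $Q(v)=v_0v_2-v_1^2$. Almost surely $r_1\ne jr_0$, so $\hat z$ and $r$ span a plane. The non-degenerate form $Q$ vanishes on no plane. Hence $Q(\lambda\hat z-r)$ is a non-zero polynomial in $\lambda$ of degree at most two. The test solves it, and each root gives the candidate index $j=v_1/v_0$ with value $v_0/g_j$. If the polynomial is zero, the test fails.

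A candidate is kept if its index is an uncolored column of the bin, its value is non-zero, and together with the colored balls it matches the check row. By Lemma~\ref{lem:check}, this happens only if the proposed content of the bin is the true content up to a phase. A colored ball forces that phase to be trivial.
\end{proof}

Cells carry no measurements of their own. They are grouped into pools, at a number of \emph{levels}. Let
\[
T^*=\lfloor\tfrac12\ln K\rfloor,\qquad T_1=100,\qquad T_{k+1}=\min\{\lfloor e^{T_k/10}\rfloor,T^*\},\qquad M_k=\lfloor M/T_k\rfloor .
\]
If $p\ge K^{-1/10}$, the last level $L$ is the first one with $e^{-T_L/2}\le p$. Otherwise it is the first one with $T_L=T^*$. Until the cap is reached we have $T_{k+1}/20\ge2^{T_k/20}$. So in both cases
\begin{equation}\label{eq:L}
L\le\log^*(1/p)+\cO(1).
\end{equation}
At level $k$, each of tables 3 and 4 has its own $M_k$ \emph{pools}, and every cell of the table is sent to one of them uniformly and independently. A pool of table $i$ carries the single measurement $|\sum_jg_j^{(i)}x_j|$, summed over the columns in its cells. The Gaussian weights $g^{(3)}_j$ and $g^{(4)}_j$ are the same at all levels. Thus one level adds exactly two entries to each column.

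We view a located, uncolored ball as an edge joining its two pools at the current level.

\begin{lemma}[Tree test]\label{lem:tree}
Let $Y$ be a set of located, uncolored balls that forms a tree, and suppose every pool of this tree contains a colored ball. Given the colored contributions to these pools, there is a test running in time $\cO(3^{|Y|})$ that, almost surely, succeeds if and only if the pools contain no uncolored ball outside $Y$. It then colors $Y$ correctly.
\end{lemma}

\begin{proof}
We look for values on $Y$, with the known magnitudes, that together with the colored balls match the measurements of all $|Y|+1$ pools. Root the tree at a pool $\rho$ and work from the leaves. At a pool other than $\rho$, with parent edge $j$ and values already chosen on the child edges, the equation reads $|w+g_jx_j'|=\text{const}$. The chosen values depend only on the weights of pools further down. Since the pool contains a colored ball, $w$ is a non-zero linear form in the weights of this pool, so $w\neq0$ almost surely. Hence $x'_j$ lies on two circles with different centers, and has at most two possible values. We obtain at most $2^{|Y|}$ candidates in time $\cO(|Y|2^{|Y|})$, and test them at $\rho$.

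If there is no other uncolored ball, the true values are found. Conversely, an assignment that matches all pools is a candidate for every choice of $\rho$. The candidates for the root $\rho$ are independent of the weights of $\rho$. By Lemma~\ref{lem:check} and the colored ball in $\rho$, the proposed content of $\rho$ is its true content. This holds for every pool of the tree.
\end{proof}

\paragraph{The decoder.} Test all bins, and use the results only to locate balls. Then run the levels $k=1,\dots,L$ in turn. At the start of level $k$, put all located, uncolored balls in a queue. While the queue is non-empty, do the following.
\begin{enumerate}
\item Take a ball from the queue and insert it as an edge between its two pools.
\item Explore the connected set $Y$ of inserted edges that contains it, giving up as soon as $|Y|>T_k$.
\item If $Y$ satisfies the hypotheses of Lemma~\ref{lem:tree}, run the tree test. On success, color $Y$, retest the bins of its balls, and add newly located balls to the queue.
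\end{enumerate}
The decoder keeps the number and the total contribution of the colored balls in each cell. It adds these up over the cells of a pool when that pool is first touched.

Let $U_k$ be the set of uncolored balls after level $k$. Let $\Gamma_k$ be the bipartite graph that joins each ball of $U_{k-1}$ to its two bins and its two pools of level $k$. A component of $\Gamma_k$ is \emph{solvable} if it is a tree, has at most $T_k$ balls, and each of its pools contains a ball outside $U_{k-1}$.

\begin{lemma}\label{lem:solv}
Level $k$ colors every ball in a solvable component.
\end{lemma}

\begin{proof}
Divide $U_{k-1}$ into \emph{classes} by connectivity through pools alone. By Lemma~\ref{lem:tree}, a successful test colors exactly one whole class. Suppose some classes of a solvable component remain uncolored at the end of the level. Together with their bins and pools they form a forest. Contract each class, with its pools, to one vertex, and delete the bins of degree one. The result is a forest in which every bin has degree at least two. So some class $Y$ has degree at most one in it.

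Each ball of $Y$ has two bins, so it has a bin with no other uncolored ball. That bin was tested after its last change. Hence every ball of $Y$ was located and inserted. When the last one was inserted, the tree test was run on $Y$ and succeeded. This is a contradiction.
\end{proof}

\subsection{Evolution of the number of uncolored balls}

The bins and cells are reused at every level, so $U_k$ is not independent of them. We handle this dependence with an exponential moment.

A \emph{cluster} $C$ is a connected graph with $|C|\ge1$ vertices called balls, in which some other vertices are marked as \emph{ports}. There are at most four types of port, and $C$ has at most $|C|$ ports of each type. Given a family of disjoint clusters, send each port independently to one of $M'$ uniformly random sites of its type, and identify ports that share a site. Let $R(C)$ be the resulting component that contains $C$, and $|R(C)|$ its number of balls.

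\begin{lemma}\label{lem:merge}
Let $B\ge3$ and suppose $\sum_C|C|(2B)^{|C|}\le M'/8$. Then for every cluster $C$:
\begin{enumerate}
\item[(i)] $\EE B^{|R(C)|}\le(2B)^{|C|}$;
\item[(ii)] the probability that $|R(C)|\le s$, all clusters in $R(C)$ are trees, and $R(C)$ is not a tree, is at most $16s^3/M'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A \emph{witness} is a rooted tree of distinct clusters in which every edge specifies two ports of the same type, one in each end cluster. It \emph{occurs} if each specified pair shares a site. The pairs form a forest on the ports, so a witness with $e$ edges occurs with probability $M'^{-e}$. Give it the weight $M'^{-e}B^{b}$, where $b$ is its number of balls. Some occurring witness rooted at $C$ spans $R(C)$. So it suffices to bound the total weight $F_h(C)$ of witnesses of depth at most $h$ rooted at $C$. We have $F_0(C)=B^{|C|}$. If $F_h(C')\le(2B)^{|C'|}$ for all $C'$, then
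\[
F_{h+1}(C)\le B^{|C|}\prod_{C'}\Big(1+\frac{F_h(C')}{M'}\Big)^{4|C||C'|}\le B^{|C|}e^{|C|/2}\le(2B)^{|C|}.
\]

(ii) On this event, the multigraph on clusters and sites whose edges are the ports has a cycle reachable from $C$. So there is a path of distinct clusters $C=C_0,\dots,C_h$, with $h\ge0$ and at most $s$ balls in total, in which consecutive clusters have ports that share a site. In addition, one more pair of ports of these clusters shares a site, and at least one port of this pair is not used by the path. There are at most $8s^2$ choices for this pair. Since $4|C'|\le(2B)^{|C'|}$, the probability is at most
\[
\frac{8s^2}{M'}\cdot s\sum_{h\ge0}\Big(\sum_{C'}\frac{4|C'|^2}{M'}\Big)^h\le\frac{16s^3}{M'}.\qedhere
\]
\end{proof}

We also use the bounded differences inequality \cite{McD}. Suppose a function of $q$ independent variables changes by at most $\beta$ when one variable changes. Then it deviates from its mean by $\lambda$ in a given direction with probability at most $\exp(-\lambda^2/(2q\beta^2))$. The same bound holds for a function of a uniformly random $q$-subset that changes by at most $\beta$ when one element is exchanged.

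Let $\Gamma_0$ join each ball of $U_0$ to its two bins and two cells, and let $C(v)$ be the component of the ball $v$ in $\Gamma_0$. A cell is \emph{clean} if it contains a ball of $S\setminus U_0$ and no ball of $U_0$.

\begin{lemma}\label{lem:base}
Given \eqref{eq:U0}, the following hold with probability $1-\cO(K^{-2})$.
\begin{enumerate}
\item[(i)] $\sum_{v\in U_0}36^{|C(v)|}\le M$.
\item[(ii)] At most $K^{2/3}$ balls lie in components of $\Gamma_0$ that have a cycle.
\item[(iii)] Each of tables 3 and 4 has at least $M/2$ clean cells.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:merge} with $M'=M$ to clusters that consist of one ball and four ports. With $B=B_0$, Markov's inequality gives $\PP(36^{|C(v)|}>K^{1/10})\le2B_0K^{-3}$. So, with probability $1-\cO(K^{-2})$, every component is \emph{small}, meaning that $36^{|C|}\le K^{1/10}$.

Restrict the quantities in (i) and (ii) to small components. By Lemma~\ref{lem:merge} with $B=36$, their means are at most $72|U_0|\le M/2$ and $\cO(\log^3K)$. Moving one port affects at most two components before the move and two after it. So it changes the two quantities by $\cO(K^{1/10}\log K)$ and $\cO(\log K)$. The bounded differences inequality gives (i) and (ii).

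There are at least $20M$ balls outside $U_0$. In each table, the expected number of cells that miss them all is at most $e^{-20}M$. Bounded differences and \eqref{eq:U0} give (iii).
\end{proof}

The next lemma takes the place of density evolution.

\begin{lemma}\label{lem:level}
Condition on everything before level $k$. Suppose the conclusions of Lemma~\ref{lem:base} hold and $|U_{k-1}|\le M/T_k^4$. Then, with probability at least $1-K^{-3}$,
\begin{equation}\label{eq:rec}
|U_k|\le Me^{-T_k/2}+K^{0.7}.
\end{equation}
The expected running time of level $k$ is $\cO(M/T_k)$.
\end{lemma}

\begin{proof}
Write $T=T_k$ and $U=U_{k-1}$. Take as clusters the components of the part of $\Gamma_0$ formed by $U$ and its neighbors, with the cells as ports. Sending cells to pools merges these clusters into $\Gamma_k$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:base}(i),
\[
\Psi:=\sum_C|C|6^{|C|}\le\sum_{v\in U}6^{|C(v)|}\le\sqrt{|U|M}\le M/T^2\le M_k/8 .
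\]
So Lemma~\ref{lem:merge} applies with $B=3$ and $M'=M_k$. In particular, the expected number of balls in components of $\Gamma_k$ with more than $T$ balls is at most $3^{-T}\Psi$. A component with at most $T$ balls can fail to be solvable in three ways.
\begin{itemize}
\item It contains a cluster with a cycle. This accounts for at most $TK^{2/3}$ balls.
\item Its clusters are trees but it is not. This accounts for at most $16T^3|U|/M_k\le32$ balls in expectation.
\item One of its at most $2T$ pools receives no clean cell. Clean cells are not ports, so their pools are independent of $\Gamma_k$. A given pool misses them all with probability at most $(1-1/M_k)^{M/2}\le e^{-T/2}$. This accounts for at most $2Te^{-T/2}|U|$ balls in expectation.
\end{itemize}
Hence the expected number of balls of $U$ outside solvable components is at most $Me^{-T/2}+\cO(K^{2/3}\log K)$. Moving one cell to another pool affects only the components that contain the old or the new pool. So it changes the number of balls in solvable components by at most $2T\le\ln K$. Bounded differences over the $2M$ cells, with deviation $K^{2/3}$, and Lemma~\ref{lem:solv} give \eqref{eq:rec}.

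Each ball is inserted at most once. The resulting work is $\cO(3^{|R|})$, where $R$ is its component in $\Gamma_k$. By Lemma~\ref{lem:merge}(i), the total is $\cO(\Psi)$ in expectation. There are at most $2|U|$ ports, and the pool of a port has $\cO(T)$ cells in expectation. So forming the pool sums costs $\cO(T|U|)$. Initializing the pools costs $\cO(M_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
By \eqref{eq:U0}, $|U_0|\le M/T_1^4$. Since $T_{k+1}\le\min\{e^{T_k/10},\ln K\}$, each term on the right of \eqref{eq:rec} is at most $M/(2T_{k+1}^4)$. By induction, \eqref{eq:rec} holds for all $k\le L$ with probability $1-\cO(K^{-2})$. If $p\ge K^{-1/10}$, we stop and output the colored balls. The error floor is at most $pM/K+K^{-0.3}+\cO(K^{-2})\le p$.

If $p<K^{-1/10}$, then $T_L=T^*$ and \eqref{eq:rec} gives $|U_L|\le K^{3/4}$. In this case we add $24$ independent tables of $\lceil K^{7/8}\rceil$ bins each, and run the bin test on all of them. In a given table, the bin of a ball of $U_L$ contains another ball of $U_L$, or no colored ball, with probability at most $2K^{-1/8}$. Otherwise Lemma~\ref{lem:bin} colors the ball. So all balls are colored except with probability at most $K(2K^{-1/8})^{24}=\cO(K^{-2})$. The error floor is then $\cO(K^{-2})\le p$.

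The two tables of bins use $16M$ rows. The pools use $2\sum_kM_k\le M$ rows, and the last $24$ tables use at most $M$ rows. So $m\le(2+\epsilon/2)K+18M\le(2+\epsilon)K$. The left degree is at most $\cO(\log(1/\epsilon))+16+2L+192$, which gives the stated bound by \eqref{eq:L}.

The work outside the levels is $\cO_\epsilon(K)$, as is the memory. The levels at which the hypotheses of Lemma~\ref{lem:level} hold cost $\cO(\sum_kM/T_k)=\cO(K)$ in expectation. These hypotheses fail with probability $\cO(K^{-2})$, and even then the levels cost only $\cO(LK3^{T^*})=\cO(K^2)$.
\end{proof}

\subsection{How can the coloring start without side information?}\label{sec:init}

We now prove Proposition~\ref{prop:init}. The idea is to solve problems of constant size with two measurements per ball, and to read all the indices in each such problem from one extra linear form. Put
\[
t=\lceil\eta^{-3}\rceil,\qquad b=\lceil240\ln t\rceil,\qquad P=\lceil(1+\eta)K/t\rceil .
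\]
Send each column independently to one of $P$ \emph{blocks}, and to one of $t^3$ \emph{slots} in that block, uniformly. For a given block, let $\xi_\sigma$ be the sum of $x_j$ over the columns in slot $\sigma$.

Each block has its own $(2t+1)\times t^3$ matrix $G$. Every slot picks $b$ rows of $G$ uniformly and independently, and has Gaussian weights in those rows and zeros elsewhere. Every slot also has a Gaussian weight $g_\sigma$ and a scale $w_\sigma=(4n)^{-e_\sigma}$, where the $e_\sigma$ are independent and uniform in $\{1,\dots,t^3\}$. Define
\[
r=\sum_\sigma g_\sigma\xi_\sigma,\qquad z=\sum_\sigma w_\sigma\sum_{j\text{ in slot }\sigma}j\,x_j .
\]
The block measures $|G\xi|$, $|z|$, $|r+z|$, $|r+\bi z|$ and a check row on its columns.

To link the blocks, fix a $4$-regular graph on them in which every set $Y$ of at most $P/2$ vertices has at least $h_0|Y|$ outgoing edges. Such graphs exist for all large $P$, with $h_0>0$ absolute \cite{Bol}. For each edge, with forms $r$ and $r'$ at its ends, we measure $|r+r'|$ and $|r+\bi r'|$. In all there are $P(2t+9)\le(2+3\eta)K$ rows, and the left degree is at most $b+12$.

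Consider a block with $s$ balls, and let $\Sigma$ be its set of occupied slots. A set $V\subseteq\Sigma$ \emph{encloses} a row of $G$ if all slots of $\Sigma$ in that row belong to $V$. The block is \emph{good} if:
\begin{enumerate}
\item[(G1)] $t/2\le s\le t$, and the balls lie in distinct slots;
\item[(G2)] any two of the numbers $|w_\sigma\xi_\sigma|$, $\sigma\in\Sigma$, differ by a factor of at least $4n$;
\item[(G3)] every non-empty $V\subseteq\Sigma$ with $|V|\le0.9s$ encloses fewer than $|V|$ rows;
\item[(G4)] every $V\subseteq\Sigma$ with $|V|\le0.1s$ meets at least $4|V|$ rows.
\end{enumerate}

\begin{lemma}\label{lem:good}
With probability at least $1-K^{-2}$, all but $\cO(\eta K)$ balls lie in good blocks.
\end{lemma}

\begin{proof}
Consider the block of a given ball. Its number of balls has mean between $0.9t$ and $(1-\eta/2)t$, and variance at most $t$. By Chebyshev's inequality and a union bound over pairs of balls, (G1) fails with probability $\cO(1/(\eta^2t))=\cO(\eta)$. Assume (G1). A given pair of slots violates (G2) with probability at most $2/t^3$, so (G2) fails with probability at most $1/t$. Some set of size $v\le0.9s$ encloses $v$ rows with probability at most
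\[
t^v(3t)^v\Big(1-\frac v{3t}\Big)^{b(s-v)}\le(3t^2e^{-b/60})^v\le(3/t^2)^v .
\]
Some set of size $v\le0.1s$ meets fewer than $4v$ rows with probability at most $t^v(3t)^{4v}5^{-bv}\le t^{-2v}$. Summing over $v\ge1$, the block is good with probability $1-\cO(\eta)$.

The number of balls in good blocks changes by at most $2t$ when one ball is moved or the internal choices of one block are resampled. The bounded differences inequality finishes the proof.
\end{proof}

We prove uniqueness inside a block for the complexified equations, so that the solution can be computed by elimination.

\begin{lemma}\label{lem:inner}
In a good block, the following holds almost surely. If $u,v\in\CC^{t^3}$ are supported on a common set of at most $s$ slots, and
\begin{equation}\label{eq:inner}
(G_\rho u)(\bar G_\rho v)=|G_\rho\xi|^2\quad\text{for every row }G_\rho\text{ of }G,
\end{equation}
then $uv^T=\xi\xi^*$.
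\end{lemma}

\begin{proof}
Fix the supporting set $\Sigma'$. Given $(u,v)$, let $V_0=\{\sigma\in\Sigma:u_\sigma v_\sigma\ne|\xi_\sigma|^2\}$. Partition $\Sigma\setminus V_0\subseteq\Sigma'$ into non-empty sets $V_1,\dots,V_q$ according to the value of $u_\sigma/\xi_\sigma$. On $V_i$ we have $u=\lambda_i\xi$ and $v=\bar\xi/\lambda_i$, with distinct $\lambda_i$. At most $|V_0|$ slots of $\Sigma'$ remain. So the pairs $(u,v)$ with a given partition form a constructible set of complex dimension at most $q+2|V_0|$. If $V_1=\Sigma$, then $\Sigma'=\Sigma$ and $uv^T=\xi\xi^*$. Fix any other partition.

Call a row \emph{binding} if none of $V_1,\dots,V_q$ encloses it. We claim that more than $q+2|V_0|$ rows are binding. If all these sets have size at most $0.9s$, then by (G3) at most $s-|V_0|-q$ rows are not binding. This leaves at least $s+1+|V_0|+q$ binding rows, which is enough. Otherwise, say $|V_1|>0.9s$, and let $V=\Sigma\setminus V_1\neq\emptyset$. By (G3) and (G4), at least $3|V|+1$ rows meet both $V$ and $V_1$. They are binding, and $q+2|V_0|\le2|V|+1$. This proves the claim.

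Now treat the non-zero entries of $G$ and $\bar G$ as independent complex variables. By (G3), every row meets $\Sigma$. So a binding row contains a slot of $V_0$, or slots from two different sets $V_i$. In either case $uv^T-\xi\xi^*$ has a non-zero entry indexed by slots of that row. Hence \eqref{eq:inner} is a non-trivial equation in the variables of that row. Different rows have disjoint variables. So for each $(u,v)$, the weights that satisfy \eqref{eq:inner} have codimension greater than $q+2|V_0|$. The weights that admit some solution with this partition therefore lie in a proper algebraic subset. A non-zero polynomial in the entries of $G$ and $\bar G$ is almost surely non-zero, and there are finitely many sets $\Sigma'$ and partitions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
The decoder treats each block as follows, and rejects the block if any step fails.

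It finds the least $s'\le t$ for which \eqref{eq:inner} has a solution supported on $s'$ slots, verifies that $uv^T$ is the same for all such solutions, and computes this matrix. The size of this system depends only on $t$. Over $\CC$, elimination decides these questions and computes a unique solution using field operations and zero tests only, so the cost is $\cO_t(1)$. The decoder factors the matrix as $\hat\xi\hat\xi^*$. In a good block $\hat\xi=e^{\bi\theta}\xi$, by Lemma~\ref{lem:inner}.

Next it computes $\hat r=\sum_\sigma g_\sigma\hat\xi_\sigma$, which must be non-zero, and obtains $\hat z=e^{\bi\theta}z$ by polarization. In a good block, $\hat z=\sum_{\sigma\in\Sigma}j_\sigma w_\sigma\hat\xi_\sigma$, where $j_\sigma$ is the ball in slot $\sigma$. Take the slot with the largest $|w_\sigma\hat\xi_\sigma|$. By (G2),
\[
\Big|\frac{\hat z}{w_\sigma\hat\xi_\sigma}-j_\sigma\Big|\le n\sum_{i\ge1}(4n)^{-i}\le\frac13 .
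\]
So rounding gives $j_\sigma$. Subtracting that term and repeating gives all the indices. The block is \emph{accepted} if each index belongs to its slot and the result matches the check row. Almost surely every good block is accepted, and by Lemma~\ref{lem:check} every accepted block is correct up to its own phase.

Finally, the decoder takes the largest connected set of accepted blocks in the $4$-regular graph. It aligns their phases by polarization along a spanning tree, and colors their balls. The total time is $\cO_\eta(K)$.

A good block has at most $t$ balls. So on the event of Lemma~\ref{lem:good}, at least $(1-\cO(\eta))P$ blocks are good, and only $f=\cO(\eta P)$ blocks are rejected. A union $Y$ of components of accepted blocks with $|Y|\le P/2$ satisfies $h_0|Y|\le4f$. For small $\eta$, no such union has size in $[P/4,P/2]$. Hence one component has more than $P/2$ blocks, and the others have $\cO(\eta P)$ blocks in total. The good blocks outside the large component thus contain $\cO(\eta K)$ balls, and so do the blocks that are not good.
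\end{proof}

\section{Converse based on pairs of isolated balls}\label{sec:conv}

In this section we prove Theorem~\ref{thm:conv}. We draw $S$ uniformly among the $K$-subsets of the columns, and give the balls independent standard complex Gaussian values. Until the proof of the theorem, the matrix $A$ and the decoder are fixed.

\begin{lemma}\label{lem:dim}
Fix $S$. For $W\subseteq S$, let $r(W)$ be the number of rows that contain a ball of $W$ and at least one other ball. Let $r_0$ be the number of rows that contain a ball. Almost surely,
\[
N\ge|W|-r(W)-1\qquad\text{and}\qquad r_0\ge2(K-N-1).
\]
\end{lemma}

\begin{proof}
A real-analytic map from an open subset of $\mathbb R^k$ to $\mathbb R^r$, with $r<k$, cannot be injective on a set of positive measure. Indeed, off a null set it has locally constant rank, so it is a projection in suitable local coordinates, and Fubini's theorem applies.

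Fix $J\subseteq S$ and $j_0\in J$, and consider the event that $\hat x$ and $x$ agree on $J$ up to a common phase. Condition on all components outside $J'=J\setminus\{j_0\}$. On this event $x_j=x_{j_0}\hat x_j/\hat x_{j_0}$ for $j\in J'$, so the squared measurements determine $x_{J'}$. Only $r_0$ of them are non-zero. So the event is null if $2|J'|>r_0$, which gives the second inequality.

If $J\subseteq W$, condition also on all magnitudes. A row with a single ball does not depend on the phases. So at most $r(W)$ measurements depend on the remaining $|J'|$ phases, and the event is null if $|J'|>r(W)$. This gives the first inequality.
\end{proof}

Let $\alpha=K/n$. The \emph{load} of a row is $\alpha$ times its number of non-zero entries, which is its expected number of balls. Define
\[
D(T)=\frac1n\,\#\{\text{non-zero entries in rows of load at most }T\}.
\]
Equivalently, $KD(T)$ is the total load of these rows. The average left degree is $D(\infty)$. Let $a_0$ be the least integer above $e^{20}$ such that $D(T)\le\log T$ for all real $T\ge a_0$. By minimality,
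\begin{equation}\label{eq:a0}
D(a_0)\ge\log a_0-\cO(1).
\end{equation}
For $T\ge a_0$, summing over dyadic ranges of the load gives
\begin{equation}\label{eq:heavy}
\#\{\text{rows of load greater than }T\}\le\sum_{i\ge0}\frac{K\log(2^{i+1}T)}{2^iT}\le\frac K{\sqrt T}.
\end{equation}
Let $F$ and $J$ be disjoint sets of columns with $\alpha|F|\le K/4$ and $|J|\le2\le K$. Drawing the balls one at a time and using $n\ge2K$, we get
\begin{equation}\label{eq:avoid}
\PP(S\cap F=\emptyset\mid J\subseteq S)\ge(1-2|F|/n)^K\ge e^{-4\alpha|F|}.
\end{equation}

Fix a scale $a\ge a_0$. We call a row \emph{light}, a \emph{gap} row, a \emph{middle} row or \emph{heavy} when its load lies in
\[
[0,a],\qquad(a,a^8],\qquad(a^8,e^{a^3}],\qquad(e^{a^3},\infty),
\]
respectively. A column is \emph{weak} if it lies in at most $a$ light rows, in no gap row, and in at most one middle row. The scale $a$ is \emph{deficient} if at least $n/a$ columns are weak.

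\begin{lemma}\label{lem:trap}
Suppose $a\ge a_0$ is deficient and $e^{a^3}\le R\le K$. Then there is a function $Z$ of $S$ with $N\ge Z$ almost surely and $\EE Z>K/R$. If the maximum left degree is $\Delta$, exchanging one ball for another changes $Z$ by at most $2\Delta+2$.
\end{lemma}

\begin{proof}
Group the weak columns by their middle row, with one more group for those that have none. By \eqref{eq:heavy} there are at most $K/a^4+1\le2K/a^4$ groups. Cut each group into disjoint \emph{batches} of exactly $g=\lceil4a^2/\alpha\rceil\le5a^2/\alpha$ columns, discarding the remainder. At most $10n/a^2\le n/(2a)$ columns are discarded. So there are at least $K/(10a^3)$ batches.

Call a ball \emph{isolated} if none of its light rows contains another ball. Let $Z_0$ be the number of batches that contain at least two isolated balls. Form $W$ by choosing two isolated balls from each such batch. A row counted by $r(W)$ is either heavy or the middle row of one of these batches. By \eqref{eq:heavy}, $r(W)\le Z_0+Ke^{-a^3/2}$. Since $|W|=2Z_0$, Lemma~\ref{lem:dim} gives
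\[
N\ge Z:=Z_0-Ke^{-a^3/2}-1 .
\]

For a weak column $j$, let $F_j$ be the set of columns in its light rows. Then $|F_j|\le a^2/\alpha\le g/4$. So in a batch $X$, at least $g^2/4$ pairs $\{j,j'\}$ share no light row. For such a pair, consider the event
\[
S\cap(X\cup F_j\cup F_{j'})=\{j,j'\}.
\]
On this event $j$ and $j'$ are isolated balls. The events for different pairs in $X$ are disjoint. Since $\alpha|X\cup F_j\cup F_{j'}|\le7a^2\le K/4$, each has probability at least $\frac12\alpha^2e^{-28a^2}$, by \eqref{eq:avoid}. Hence $X$ is counted by $Z_0$ with probability at least $\frac18(\alpha g)^2e^{-28a^2}\ge e^{-28a^2}$. It follows that $\EE Z_0\ge Ke^{-29a^2}$, and so
\[
\EE Z\ge K\big(e^{-29a^2}-2e^{-a^3/2}\big)>Ke^{-a^3}\ge K/R .
\]

Adding or removing a ball changes the isolation status of at most one other ball in each of its rows. So it changes $Z_0$ by at most $\Delta+1$.
\end{proof}

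\begin{lemma}\label{lem:windows}
Let $R\ge1$, and suppose no scale $a\ge a_0$ with $e^{a^3}\le R$ is deficient. Then
\[
D(\infty)\ge2\log^*R+\tfrac12D(a_0)-\cO(1).
\]
\end{lemma}

\begin{proof}
Put $u_0=a_0$, $u_{k+1}=\exp(\exp(3\ln^2u_k))$ and $J_k=\lfloor\log_8\ln u_k\rfloor\ge1$. We claim that if $u_{k+1}\le R$, then
\begin{equation}\label{eq:window}
D(u_{k+1})-D(u_k)\ge2-\cO(1/J_k).
\end{equation}
We may assume that the left side is at most $2$. Consider the $J_k$ scales $a=u_k^{8^i}$ with $0\le i<J_k$. They satisfy $a^8\le e^{a^3}\le u_{k+1}$, and their gaps $(a,a^8]$ are disjoint. So one of them has $D(a^8)-D(a)\le2/J_k$. At this scale, a fraction at most $2/J_k$ of the columns lies in a gap row. A fraction at most $D(a)/a\le(\log a)/a$ lies in more than $a$ light rows, and a fraction less than $1/a$ is weak. Every other column lies in at least two middle rows. This proves \eqref{eq:window}.

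Since $J_{k+1}\ge2J_k$, the error terms in \eqref{eq:window} have a bounded sum. The numbers $w_k=\ln^3u_k$ satisfy $w_0\le a_0$, $w_{k+1}\le2^{w_k}$ and $u_k\le2^{w_k}$. So $\log^*u_k\le\log^*a_0+k+1$, and \eqref{eq:window} applies to at least $\log^*R-\log^*a_0-2$ values of $k$. Therefore
\[
D(\infty)\ge D(a_0)+2\log^*R-2\log^*a_0-\cO(1).
\]
Finally, \eqref{eq:a0} gives $\frac12D(a_0)\ge2\log^*a_0-\cO(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
By enlarging $C$ we may assume that $K$ is large.

(a) Averaging over the random signal, some realization of the scheme has $\EE N\le pK$. Fix it and take $R=1/p$. By Lemma~\ref{lem:trap}, no scale with $e^{a^3}\le R$ is deficient. Lemma~\ref{lem:windows} gives the result.

(b) We may assume that $\epsilon\le1/100$. By Lemma~\ref{lem:windows}, it suffices to show for the same realization that $D(a_0)\ge\ell$, where $\ell=\frac14\ln\frac1{10\epsilon}\le K/4$. Lemma~\ref{lem:dim} and $\epsilon\ge p\ge1/K$ give $m\ge\EE r_0\ge(2-4\epsilon)K$. So the expected number of rows without a ball is at most $5\epsilon K$. By \eqref{eq:avoid}, a row of load at most $\ell$ has no ball with probability at least $10\epsilon$. Hence there are at most $K/2$ such rows. By \eqref{eq:heavy}, at most $K/4$ rows have load greater than $a_0$. So at least $K$ rows have load in $(\ell,a_0]$, and $D(a_0)\ge\ell$.

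(c) Fix any realization, and take $R=K^{1/4}$, so that $\log^*R\ge\log^*K-1$. If $C$ is large, Lemma~\ref{lem:windows} shows that some scale with $e^{a^3}\le R$ is deficient. Exact recovery then requires $Z\le0$, while $\EE Z>K^{3/4}$. By the bounded differences inequality for random subsets, this has probability at most $\exp(-K^{1/2}/(2(2\Delta+2)^2))\le\exp(-K^{1/3})$. Averaging over the realizations and then fixing a signal finishes the proof.
\end{proof}

Like the codes of \cite{PLR,SUPER}, our code is designed for a known number of balls. Some knowledge of this kind is unavoidable. If $K$ is only an upper bound, the left degree must be logarithmic in $K$.

\begin{proposition}
Suppose a scheme recovers each signal with at most $K$ non-zero components, up to a global phase, with probability at least $1-\delta$. Then its average left degree is at least $(1-\delta)(\ln K-1)$.
\end{proposition}

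\begin{proof}
Order the columns uniformly at random, and let $S_s$ consist of the first $s$. By Lemma~\ref{lem:dim} with $W=S=S_s$, recovery of a Gaussian signal on $S_s$ almost surely requires that at least $s-1$ rows contain two or more of its balls. So the expected number of such rows is at least $(1-\delta)(s-1)$. Multiply by $1/(s(s-1))$ and sum over $2\le s\le K$. The total is at least $(1-\delta)\sum_{s=2}^K1/s\ge(1-\delta)(\ln K-1)$.

Now take a row with $w\ge2$ non-zero entries, and let $\tau$ be the position of its second column in the order. Its contribution to the total is at most
\[
\sum_{s\ge2}\frac{\PP(\tau\le s)}{s(s-1)}=\EE\frac1{\tau-1}=\binom nw^{-1}\sum_{k=2}^n\binom{n-k}{w-2}=\frac wn .
\]
Summing over the rows shows that the total is at most the average left degree.
\end{proof}

\section{Conclusion}

We have determined the left degree that compressive phase retrieval requires. Error floor $p$ costs $2\log^*(1/p)\pm\cO(1)$ non-zero entries per column, and exact recovery costs $2\log^*K\pm\cO(1)$. Using only $(2+\epsilon)K$ measurements adds $\Theta(\log(1/\epsilon))$. One non-adaptive code attains these bounds and decodes in linear time. Thus a positive error floor is a necessary feature of every bounded-degree code, including PhaseCode, while the assumptions used to start PhaseCode and half of its measurements can be dispensed with.

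The results concern noiseless measurements and exact arithmetic. The constants in the construction are far from practical: the initial stage solves polynomial systems whose size depends on $\epsilon$, and uses weights as small as $n^{-\cO_\epsilon(1)}$. We have not found the best constant in front of $\log(1/\epsilon)$. It would also be interesting to know whether the same law holds when each component is only required to a fixed relative accuracy.

\end{document}
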